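# Short Seeds and Lower Bounds for Conjunctive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Ron, and Swaminathan showed how to find, in sublinear time, an $\epsilon$-biclique nearly as large as the best biclique containing a $\rho_U$ fraction of the points and a $\rho_W$ fraction of the attributes. They asked whether the running time can be polynomial in $1/\rho_U$ and $1/\rho_W$. We lower the exponent of the running time by a factor of $\Omega(1/\epsilon)$, to $O\big(\frac1\epsilon\log\frac1{\epsilon\rho_U}\log\frac2{\rho_W}\big)$. Under the randomized Almost-Exponential Time Hypothesis, none of these three factors can be replaced by a smaller power of itself, so the answer to their question is negative. We also find $k$ diverse clusters in time polynomial in $k$. For noisy clusters, we replace a cube-root loss in the noise level by a factor arbitrarily close to one.

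**Keywords:** conceptual clustering, maximum edge biclique, sublinear algorithms, lower bounds

## 1. Introduction

A retailer who wants to design product bundles looks for long lists of items that many customers buy together. Mishra, Ron, and Swaminathan (2004), henceforth MRS, formalized this task as *conjunctive clustering*. The data is a bipartite graph $G=(U,W,E)$ joining points to their attributes. A cluster is a biclique, and its quality is its number of edges. Since exact optimization is NP-hard, an algorithm may return an *$\epsilon$-biclique*, in which each point lacks at most an $\epsilon$ fraction of the chosen attributes. It prints only the attributes, which serve as the description of the cluster.

Suppose the clusters of interest have at least $\rho_U|U|$ points and $\rho_W|W|$ attributes. Throughout, let

$$a=\ln\frac1{\epsilon\rho_U},\qquad b=\ln\frac2{\rho_W}.$$

Theorem 1 of MRS finds an $\epsilon$-biclique with essentially these side lengths and at least $1-2\epsilon$ times the optimal number of edges. Its time bound is $|W|$ times an exponential whose exponent has order at least $a(b+\ln\frac1\epsilon)/\epsilon^2$. This paper asks what the right exponent is.

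### 1.1. Our results

**One cluster.** We obtain the guarantee of MRS in time $\exp(O(ab/\epsilon))|W|$ (Theorem 1). If only the number of edges of the output matters, time $(2/\rho_U)^{O(b/\epsilon)}|W|$ suffices (Theorem 2). For fixed $\rho_U,\rho_W$, the latter takes the exponent from $\epsilon^{-2}\log^2(1/\epsilon)$ to $1/\epsilon$.

**Lower bounds.** Assume the randomized Almost-Exponential Time Hypothesis (Almost-ETH). We show that the guarantee of MRS requires exponent $\Lambda^{1-o(1)}$, where

$$\Lambda=\min\{ab/\epsilon,\ \max(a,b)^2\}.$$

Theorem 5 and Corollary 6 give the precise statement. The bound nearly matches Theorem 1 for every small fixed $\epsilon$. It also does so for vanishing $\epsilon$ whenever $\max(a,b)\ge\min(a,b)/\epsilon$. In particular, for small fixed $\epsilon$ and $\rho_U=\rho_W=\rho$, the optimal exponent is $\log^{2-o(1)}(1/\rho)$. This answers the question in Section 1.1 of MRS. At the other extreme, for $\rho_U=\rho_W=1/3$, the optimal exponent is $(1/\epsilon)^{1\pm o(1)}$ (Theorem 6).

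**Collections of clusters.** Theorem 2 of MRS finds a $\delta$-diverse collection of at most $k$ clusters that $(2\delta+4\epsilon,3\epsilon)$-swamps every large biclique, with a time bound quasi-polynomial in $k$. We obtain $(\delta+\epsilon,\epsilon)$-swamping in time $k^2\log(2k)\exp(O(ab/\epsilon))|W|$ (Theorem 3).

**Noisy clusters.** When the best cluster is only an $\eta$-biclique, Theorem 3 of MRS returns a $4\eta^{1/3}$-biclique. We return an $\eta/(1-\tau)$-biclique for arbitrarily small $\tau>0$ (Theorem 4).

### 1.2. The algorithms

As in MRS, a description is the common neighborhood of a *seed* of points from the unknown biclique. MRS use a random seed that is long enough to remove almost every unsuitable attribute. We extend the seed only by points that the current description fails to cover. Each such point shrinks the description by a factor $1-\epsilon$, so there are at most $b/\epsilon$ of them. For noisy clusters, a seed point lowers the weights of the attributes it lacks instead of deleting them.

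The lower bound starts from a graph in which a small clique is hard to find even approximately. Its edges form one side of a bipartite graph, and random vertex sets form the other. Many random sets can nearly contain a given set of vertices only if that set is small. Thus the size constraint on one side limits the number of vertices used, while the constraint on the other side demands many edges among them.

### 1.3. Related work

**Dense subgraphs and containers.** Branching on a clique vertex with many non-neighbors is the idea behind the $n^{O(\log n/\epsilon)}$ algorithm of Feige and Seltser (1997) and the container method of Kleitman and Winston (1982). Our seed rule is a bipartite form of it. Blais and Seth (2023) use containers to test for large cliques. Their fingerprints have length $\tilde O(1/\epsilon)$ at constant density, so a nearly linear seed length is already known for that decision problem. The present problem also requires finding the cluster, controlling every point, and handling sides of different densities.

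**Noise.** Seth (2025) gives a tolerant clique tester with a $\log^4(1/\epsilon)$ gap between the two noise levels. Barman (2015) approximates the densest bipartite subgraph additively in quasi-polynomial time. Wang (2013) gives an approximation scheme for quasi-bicliques with the most vertices. Our noisy algorithm uses capped multiplicative weights, as in Barak, Hardt, and Kale (2009).

**Hardness.** Braverman, Ko, Rubinstein, and Weinstein (2017) proved a nearly tight quasi-polynomial lower bound for near-cliques. It does not transfer directly, because a dense pair of sets need not contain a dense set. The argument of Manurangsi (2017) counts bicliques and appears adaptable to our problem. However, it uses assignments to $n^{3/4}$ variables, and so would give exponent at most $\log^{4/3}(1/\rho)$. Manurangsi, Rubinstein, and Schramm (2021) obtain tight bounds for dense subgraphs and bicliques from an average-case hypothesis on planted cliques.

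Like that last paper, we begin with the randomized graph product of Berman and Schnitger (1992), but we apply it to worst-case instances. Our random sets play a role similar to the threshold graphs of Lin (2015).

### 1.4. Overview

Section 2 fixes notation and Section 3 constructs the seeds. Section 4 finds one cluster and then many, and Section 5 treats noise. Section 6 proves the lower bounds.

## 2. Preliminaries and problem definitions

Let $0<\epsilon\le1/2$. Drawing a uniform point of $U$, querying an edge, and arithmetic operations have unit cost.

For a sequence $S$ of points, $\Gamma(S)$ is their common neighborhood, with $\Gamma(\emptyset)=W$. For $Z\subseteq W$, let $\Gamma_\epsilon(Z)$ be the set of points with at least $(1-\epsilon)|Z|$ neighbors in $Z$. A pair $(A,Z)$ is an $\epsilon$-biclique if $A\subseteq\Gamma_\epsilon(Z)$. The cluster described by $Z$ is the edge set $P(Z)=E(\Gamma_\epsilon(Z),Z)$.

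Let $\mathcal B$ be the family of bicliques $(A,B)$ with $|A|\ge\rho_U|U|$ and $|B|\ge\rho_W|W|$. Let $\mathrm{OPT}$ be the maximum of $|A||B|$ over $\mathcal B$.

**Definition 1.** A set $Z\subseteq W$ is *large* if $|Z|\ge\rho_W|W|$ and $|\Gamma_\epsilon(Z)|\ge(1-\epsilon)\rho_U|U|$.

**Problem A.** Given that $\mathcal B\neq\emptyset$, find with probability at least $2/3$ a large $Z$ with $|P(Z)|\ge(1-2\epsilon)\mathrm{OPT}$.

**Problem B.** The same, without the requirement that $Z$ be large.

Problem A is exactly what Theorem 1 of MRS solves. The next definition restates their notions for collections.

**Definition 2.** For nonempty edge sets $P,Q$, put

$$d(P,Q)=\frac{|Q\setminus P|}{|P\cup Q|}=1-\frac{|P|}{|P\cup Q|}.$$

The set $P$ *$\delta$-dominates* $Q$ if $d(P,Q)\le\delta$. A collection is *$\delta$-diverse* if no member $\delta$-dominates another. It *$(\delta,\epsilon)$-swamps* $Q$ if some member $\delta$-dominates $Q$, or if $|Q|\le(1+\epsilon)|P|$ for every member $P$.

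MRS prove the following under an extra size assumption, which is not needed.

**Lemma 1.** $d(P,R)\le d(P,Q)+d(Q,R)$.

**Proof:** We have $|P\cup R|\le|P\cup Q|+|R\setminus Q|\le|P\cup Q|\cdot|Q\cup R|/|Q|$. Hence $1-d(P,R)\ge(1-d(P,Q))(1-d(Q,R))$. □

## 3. A short seed

For a positive integer $r$, let $m(r)=\lceil160r/(\epsilon\rho_U)\rceil$. The number of subsequences of length at most $r$ in a sequence of length $m(r)$ is at most

$$(e\,m(r)/r)^r\le\big(440/(\epsilon\rho_U)\big)^r=\exp(O(ar)).\tag{1}$$

> **Short Seed Algorithm**
> 1. Set $r=\lceil b/\epsilon\rceil$. Draw a sequence of $m(r)$ independent uniform points.
> 2. For each subsequence $S$ of length at most $r$, list $\Gamma(S)$ if $|\Gamma(S)|\ge\rho_W|W|$.

Say that $Z$ *captures* a biclique $(A,B)$ if $B\subseteq Z$ and $|A\setminus\Gamma_\epsilon(Z)|\le\epsilon|A|/8$. Then $P(Z)$ contains all but an $\epsilon/8$ fraction of $A\times B$, so

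$$|P(Z)|\ge(1-\epsilon/8)|A||B|\qquad\text{and}\qquad d(P(Z),A\times B)\le\epsilon/8.\tag{2}$$

**Lemma 2.** *For each fixed $(A,B)\in\mathcal B$, with probability at least $19/20$ some listed set captures $(A,B)$.*

We isolate the sampling step, since it is used again in Section 5. Fix $A\subseteq U$ with $|A|\ge\rho_U|U|$. Suppose that each sequence $S$ of points of $A$ is assigned a set $\mathrm{Bad}(S)\subseteq A$. A *chain* is a sequence $(u_1,\dots,u_j)$, possibly empty, with $u_i\in\mathrm{Bad}(u_1,\dots,u_{i-1})$ for all $i$.

**Lemma 3.** *Suppose no chain is longer than $r$. With probability at least $19/20$, a sequence of $m(r)$ independent uniform points of $U$ has a subsequence $S$ that is a chain with $|\mathrm{Bad}(S)|\le\epsilon|A|/8$.*

**Proof:** Start with $S$ empty and read independent uniform points. Append a point whenever it lies in $\mathrm{Bad}(S)$, and stop once $|\mathrm{Bad}(S)|\le\epsilon|A|/8$. Until then, each point is appended with probability at least $\epsilon\rho_U/8$. At most $r$ points are appended, so the expected number read is at most $8r/(\epsilon\rho_U)\le m(r)/20$. Apply Markov's inequality. □

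**Proof of Lemma 2:** Let $\mathrm{Bad}(S)=A\setminus\Gamma_\epsilon(\Gamma(S))$. Appending a bad point multiplies $|\Gamma(S)|$ by less than $1-\epsilon$. Also $B\subseteq\Gamma(S)$ for every sequence $S$ from $A$. A chain of length $j$ therefore satisfies $\rho_W\le e^{-\epsilon j}$, so $j\le r$. For the chain given by Lemma 3, $\Gamma(S)$ is listed and captures $(A,B)$. □

## 4. Conjunctive clustering algorithm

Candidates are compared on a second sample $T$ of $t$ independent uniform points. We estimate the size of an edge set $Q$ by

$$\|Q\|=\frac{|U|}{t}\sum_{u\in T}\deg_Q(u).$$

A set $Z$ *passes* if at least $(1-\epsilon/2)\rho_Ut$ points of $T$ lie in $\Gamma_\epsilon(Z)$. For a list of at most $M$ candidates, take $t=\lceil c\ln(2M)/(\epsilon^2\rho_U)\rceil$, where $c$ is a sufficiently large absolute constant.

### 4.1. Approximate maximum biclique

> **Single Cluster Algorithm**
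> 1. Run the Short Seed Algorithm and draw $T$.
> 2. Among the listed sets that pass, output one that maximizes $\|P(Z)\|$.

**Theorem 1.** *If $\mathcal B\ne\emptyset$, then with probability at least $9/10$ the output $Z$ is large and $|P(Z)|\ge(1-\epsilon/2)\mathrm{OPT}$. The algorithm examines $O(ab/(\epsilon^3\rho_U))$ points and runs in time $\exp(O(ab/\epsilon))|W|$.*

We first bound the estimation error. Consider a list of sets, each of size at least $\rho_W|W|$. Call $T$ *accurate* for the list if both of the following hold.

1. Every listed $Z$ with $|\Gamma_\epsilon(Z)|\ge(1-\epsilon/4)\rho_U|U|$ passes, and every listed set that passes is large.
2. For all large listed $Z,Z'$, possibly equal, the ratio $\|P(Z)\cup P(Z')\|/|P(Z)\cup P(Z')|$ lies in $[1-\epsilon/8,1+\epsilon/8]$.

**Lemma 4.** *If the list is independent of $T$, then $T$ is accurate with probability at least $19/20$. In that case, for passing $Z,Z'$,*

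$$\|P(Z)\|\ge\|P(Z')\|\quad\Longrightarrow\quad|P(Z)|\ge(1-\epsilon/4)|P(Z')|.\tag{3}$$

**Proof:** By the multiplicative Chernoff bound, condition 1 fails for a given $Z$ with probability $\exp(-\Omega(\epsilon^2\rho_Ut))$.

For condition 2, assume $|Z|\ge|Z'|$. The variable $\deg_{P(Z)\cup P(Z')}(u)/(2|Z|)$ lies in $[0,1]$ and is at least $1/4$ on $\Gamma_\epsilon(Z)$. Its mean is thus at least $\rho_U/8$, and the same bound applies. Take a union bound over all sets and pairs.

Finally, (3) holds because $(1-\epsilon/8)/(1+\epsilon/8)\ge1-\epsilon/4$. □

**Proof of Theorem 1:** With probability at least $9/10$, $T$ is accurate and some listed $Z^*$ captures an optimal biclique. Then $Z^*$ passes and the output $Z$ is large. By (2) and (3), $|P(Z)|\ge(1-\epsilon/4)(1-\epsilon/8)\mathrm{OPT}$. By (1) we may take $\ln M=O(ab/\epsilon)$, and each candidate costs $O((r+t)|W|)$ time. □

For Problem B, the term $\ln(1/\epsilon)$ in $a$ can be removed. The reason is that a description much longer than $B$ can afford to lose many points.

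**Theorem 2.** *Problem B can be solved in time $(2/\rho_U)^{O(b/\epsilon)}|W|$.*

**Proof:** A *trial* draws $r=\lceil b/\epsilon\rceil$ uniform points and lists $\Gamma(S)$ for every prefix $S$. Fix an optimal $(A,B)$. Call $Z$ a *winner* if $|P(Z)|\ge(1-\epsilon)|A||B|$. The *level* of a set $Z\supseteq B$ is $\lfloor\epsilon^{-1}\ln(|Z|/|B|)\rfloor$, which is at most $r$.

Suppose $Z\supseteq B$ has level $j$ and is not a winner. Let $f$ be the fraction of $A$ outside $\Gamma_\epsilon(Z)$. Since $|P(Z)|\ge(1-f)(1-\epsilon)|A||Z|$, we get

$$f>1-|B|/|Z|\ge1-e^{-j\epsilon}.$$

For any $u\in A\setminus\Gamma_\epsilon(Z)$, the set $Z\cap\Gamma(u)$ contains $B$ and has smaller level. In particular $j\ge1$. By induction on $j$, a set of level $j$ leads to a winner within $j$ draws with probability at least $\prod_{i=1}^j\rho_U(1-e^{-i\epsilon})$. Moreover,

$$-\sum_{i\ge1}\ln(1-e^{-i\epsilon})=\sum_{l\ge1}\frac1{l(e^{l\epsilon}-1)}\le\sum_{l\ge1}\frac1{l^2\epsilon}<\frac2\epsilon.$$

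Hence $\lceil3\rho_U^{-r}e^{2/\epsilon}\rceil$ trials list a winner with probability at least $19/20$.

Let $M$ be the number of listed sets. By Hoeffding's inequality, a sample of $O(\ln(2M)/(\epsilon\rho_U\rho_W)^2)$ points estimates every $|P(Z)|$ within $\frac\epsilon2\rho_U\rho_W|U||W|\le\frac\epsilon2\mathrm{OPT}$, with probability at least $19/20$. Output the set with the largest estimate. □

### 4.2. Conjunctive clustering

Let $d_T(P,Q)=1-\|P\|/\|P\cup Q\|$. Let $M$ bound the total length of $10k+1$ lists produced by the Short Seed Algorithm.

> **Cluster Collection Algorithm**
> 1. Take the union of $10k$ independent lists from the Short Seed Algorithm. Draw $T$ and keep the sets that pass.
> 2. Scan these by decreasing $\|P(Z)\|$, breaking ties lexicographically. Select $Z$ if $d_T(P(Z'),P(Z))>\delta+\epsilon/4$ for every previously selected $Z'$. Stop after $k$ selections.

**Theorem 3.** *With probability at least $4/5$, the selected sets $Z_1,\dots,Z_j$ are large, their clusters are $\delta$-diverse, and every $(A,B)\in\mathcal B$ satisfies at least one of the following:*

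*(i) some $P(Z_i)$ $(\delta+\epsilon)$-dominates $A\times B$;*

*(ii) $j=k$ and $|A||B|\le(1+\epsilon)\min_i|P(Z_i)|$.*

*The running time is $k^2\log(2k)\exp(O(ab/\epsilon))|W|$.*

There are too many bicliques for a union bound. We use instead a leave-one-out argument of the kind studied by Gärtner and Welzl (2001).

**Proof:** For the analysis, draw one more independent list. The *extended run* uses all $10k+1$ lists and the same $T$.

Deleting unselected candidates does not change a run. So at most $k$ of the lists have the property that removing that list changes the output of the extended run. By symmetry, the real and extended runs differ with probability at most $k/(10k+1)<1/10$.

If some biclique violates both (i) and (ii) in the real run, let $(A,B)$ be the first one in a fixed order. It is determined independently of the extra list. By Lemmas 2 and 4, with probability at least $4/5$ all of the following hold:

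- the two runs agree;
- $T$ is accurate for the union of all the lists;
- if $(A,B)$ exists, some $Z^*$ in the extra list captures it.

Assume these events. All selected sets are large. For the clusters $P,Q$ of two passing sets, the numbers $1-d(P,Q)$ and $1-d_T(P,Q)$ are at most $1$, and the smaller is at least $1-\epsilon/4$ times the larger. Hence $|d(P,Q)-d_T(P,Q)|\le\epsilon/4$.

If $P$ is selected before $Q$, then $\|P\|\ge\|Q\|$, and so $d_T(Q,P)\ge d_T(P,Q)>\delta+\epsilon/4$. This proves diversity.

Suppose that $(A,B)$ exists. Then $Z^*$ passes. If the extended scan reaches $Z^*$, some selected $Z_i$, possibly $Z^*$ itself, has $d_T(P(Z_i),P(Z^*))\le\delta+\epsilon/4$. Lemma 1 and (2) give

$$d(P(Z_i),A\times B)\le\delta+\epsilon/2+\epsilon/8,$$

so (i) holds. If the scan stops before $Z^*$, it has made $k$ selections. Each has $|P(Z_i)|\ge(1-\epsilon/2)|A||B|$ by (2) and (3), so (ii) holds. Both cases contradict the choice of $(A,B)$.

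The running time follows because each of the at most $M=k\exp(O(ab/\epsilon))$ candidates is compared with at most $k$ selected sets, at cost $O(t|W|)$ each. □

## 5. Finding approximate $\epsilon$-bicliques

Fix $0<\tau\le1$. We now compete with $(1-\tau)\epsilon$-bicliques.

For a sequence $S$ of points, let $n_S(w)$ count its terms that are not adjacent to $w$. Given an integer $1\le s\le|W|$, define weights

$$y_w=\lambda(1-\tau/4)^{n_S(w)},\qquad x_w=\min\{1,y_w\},\tag{4}$$

where $\lambda>0$ is the least value for which $\sum_wx_w=s$. It is found by grouping the attributes by $n_S(w)$ and solving a piecewise linear equation.

We use the rounding procedure of Srinivasan (2001). Given $x\in[0,1]^W$ with integer sum $s$, it samples in linear time a set $Z$ of exactly $s$ elements such that $\Pr[I\subseteq Z]\le\prod_{w\in I}x_w$ for all $I\subseteq W$. The Chernoff upper tail bound therefore applies (Panconesi & Srinivasan, 1997): if $\sum_{w\in I}x_w\le\mu$ and $\nu>0$, then

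$$\Pr[|Z\cap I|\ge\mu+\nu]\le\exp(-\nu^2/(2\mu+\nu)).\tag{5}$$

Set $r=\lceil16b/(\tau^2\epsilon)\rceil$ and $s_0=\lceil8\ln(160/\epsilon)/(\tau^2\epsilon)\rceil$.

> **Noisy Cluster Algorithm**
> 1. List every $Z\subseteq W$ with $\rho_W|W|\le|Z|\le2s_0$.
> 2. Draw $m(r)$ uniform points. For each subsequence $S$ of length at most $r$, and each $s=\lceil(1+\epsilon/8)^i\rho_W|W|\rceil\le|W|$ with $i=0,1,\dots$, round the weights (4) and list the result.
> 3. Draw $T$. Among the listed sets that pass, output one that maximizes $\|P(Z)\|$.

**Theorem 4.** *Let $(A,B)$ be a $(1-\tau)\epsilon$-biclique with $|A|\ge\rho_U|U|$ and $|B|\ge\rho_W|W|$. With probability at least $4/5$, the output $Z$ is large and $|P(Z)|\ge(1-2\epsilon)|A||B|$. The running time is $\exp(O(ab/(\tau^2\epsilon)))|W|$.*

For fixed $s$, let $\mathrm{Bad}(S)$ consist of the points $u\in A$ with $\sum_{w\notin\Gamma(u)}x_w>(1-\tau/2)\epsilon s$.

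**Lemma 5.** *If $\rho_W|W|\le s\le|B|$, then no chain is longer than $r$.*

**Proof:** Let $\phi(y)=y$ for $y\le1$ and $\phi(y)=1+\ln y$ for $y>1$. This function is concave and nonnegative. It satisfies $\phi(y)\ge1+\ln y$ and $y\phi'(y)=\min\{1,y\}$. For arbitrary $\lambda>0$ in (4), put

$$\Phi(S,\lambda)=\sum_{w\in W}\phi(y_w)-\frac{s}{|B|}\sum_{w\in B}\ln y_w.$$

Since $s\le|B|$, we always have $\Phi\ge\frac s{|B|}\sum_{w\in B}(\phi(y_w)-\ln y_w)\ge s$. The derivative of $\Phi$ with respect to $\ln\lambda$ is $\sum_w\min\{1,y_w\}-s$, which is nondecreasing. So the $\lambda$ chosen in (4) minimizes $\Phi$. For the empty sequence, the minimum is $s+s\ln(|W|/s)\le s+sb$.

Append a bad point $u$ while keeping $\lambda$ fixed. By concavity, the first sum falls by at least

$$\frac\tau4\sum_{w\notin\Gamma(u)}x_w>\frac\tau4\Big(1-\frac\tau2\Big)\epsilon s.$$

The point $u$ misses at most $(1-\tau)\epsilon|B|$ attributes of $B$, so the second term rises by at most

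$$(1-\tau)\epsilon s\ln\frac1{1-\tau/4}\le\frac\tau4\cdot\frac{1-\tau}{1-\tau/4}\,\epsilon s\le\frac\tau4\Big(1-\frac{3\tau}4\Big)\epsilon s.$$

Thus $\Phi$ falls by at least $\tau^2\epsilon s/16$, and readjusting $\lambda$ cannot raise it. This can happen at most $16b/(\tau^2\epsilon)$ times. □

**Proof of Theorem 4:** We claim that with probability at least $9/10$ some listed $Z^*$ satisfies

$$|Z^*|\ge(1-\epsilon/8)|B|\qquad\text{and}\qquad|A\setminus\Gamma_\epsilon(Z^*)|\le\epsilon|A|/4.$$

If $|B|\le2s_0$, take $Z^*=B$. Otherwise some $s$ in Step 2 satisfies $s_0\le(1-\epsilon/8)|B|\le s\le|B|$. By Lemmas 3 and 5, with probability at least $19/20$ the algorithm considers a sequence $S$ with $|\mathrm{Bad}(S)|\le\epsilon|A|/8$. Fix such an $S$, and let $Z^*$ be the rounding for $(S,s)$.

Apply (5) with $\mu=(1-\tau/2)\epsilon s$ and $\nu=\tau\epsilon s/2$. Each point of $A\setminus\mathrm{Bad}(S)$ lies outside $\Gamma_\epsilon(Z^*)$ with probability at most $e^{-\tau^2\epsilon s/8}\le\epsilon/160$. By Markov's inequality, with probability at least $19/20$ at most $\epsilon|A|/8$ of these points do. This proves the claim.

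If in addition $T$ is accurate, then $Z^*$ passes and the output is large. By (3),

$$|P(Z)|\ge(1-\epsilon/4)^2(1-\epsilon)(1-\epsilon/8)|A||B|\ge(1-2\epsilon)|A||B|.$$

Step 1 lists nothing unless $|W|\le2s_0/\rho_W$, and then it lists at most $(e/\rho_W)^{2s_0}$ sets. By (1), Step 2 lists $O(b/\epsilon)\exp(O(ar))$ sets. Both counts are $\exp(O(ab/(\tau^2\epsilon)))$. □

## 6. Lower bounds

The Exponential Time Hypothesis was reported refuted in 2026; see the revised version of Manurangsi (2017). That version proposes the weaker Almost-ETH and shows that it may be stated with either variables or clauses. We use its randomized form.

**Hypothesis (randomized Almost-ETH).** For no $\eta>0$ can a bounded-error randomized algorithm decide 3SAT with $m$ clauses in time $O(2^{m^{1-\eta}})$.

The PCP theorem of Dinur (2007) maps such a formula, in polynomial time, to one with $n\le m\,\mathrm{polylog}\,m$ clauses and boundedly many occurrences of each variable. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $\sigma n$ of the new clauses, for an absolute constant $0<\sigma<1$.

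Form a graph $F$ on the $3n$ literal occurrences, joining two of them if they share a clause or are complementary. Its maximum degree is at most a constant $\Delta$, and one of two cases holds:

- $F$ is *positive*: it has an independent set of size $n$.
- $F$ is *negative*: every independent set has size at most $(1-\sigma)n$.

Under the hypothesis, these cases cannot be distinguished in time $\exp(O(n^{1-\eta}))$ for any $\eta>0$. Below, $n$ is sufficiently large.

### 6.1. Small clusters

**Theorem 5.** *There are constants $C,\epsilon_0>0$ with the following property. Let $\epsilon,\rho_W\le\epsilon_0$ and $\rho_U\le1/2$ satisfy $\Lambda\ge Cn$. A randomized procedure running in time $\exp(O(a+b))$ maps $F$ to a bipartite graph $G$ such that, with probability at least $19/20$:*

- *if $F$ is positive, then $\mathcal B\ne\emptyset$;*
- *if $F$ is negative, then no subset of $W$ is large.*

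A *schedule* is a sequence of triples $(\epsilon,\rho_U,\rho_W)$ in this range whose $j$th member is computable in time $\mathrm{poly}(j)$ and has $\Lambda=\Theta(j)$.

**Corollary 6.** *Assume randomized Almost-ETH. Fix $0<\eta<1$ and a schedule along which $a+b=O(\Lambda^{1-\eta})$. No algorithm solves Problem A along this schedule in time $\exp(O(\Lambda^{1-\eta}))\,\mathrm{poly}(|U|+|W|)$.*

**Proof:** Choose $j=\Theta(n)$ with $\Lambda\ge Cn$ and construct $G$. Run the algorithm for its allotted time, and accept if its output is large. Positive instances are accepted with probability above $0.6$, and negative ones with probability at most $0.05$. The total time is $\exp(O(n^{1-\eta}))$. □

Two schedules are of particular interest. Fixing $\epsilon\le\epsilon_0$ and taking $\rho_U=\rho_W=\exp(-\Theta(\sqrt j))$ excludes polynomial dependence on $1/\rho_U$ and $1/\rho_W$. Taking $a=\Theta(j^{1/2})$ and $b,1/\epsilon=\Theta(j^{1/4})$ shows that no factor of $a\cdot b\cdot\frac1\epsilon$ can be replaced by a smaller fixed power of itself.

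The proof of Theorem 5 uses two lemmas and the constants

$$C_0=\frac{24}\sigma,\qquad\zeta=\frac\sigma{8C_0\Delta},\qquad\beta=\frac\zeta8,\qquad C_1=\frac{16}{\beta^2}\ln\frac{16}\beta.$$

For an integer $K$ with $1/\zeta\le K\le\sqrt n$, let $\ell=\lceil C_0n/K\rceil$ and $N=2K3^\ell$. Then

$$C_0n\le K\ell\le2C_0n,\qquad\ln N\le2\ell\le4C_0n/K.\tag{6}$$

Define a graph $H$ on $N$ vertices as follows. Each vertex receives an independent uniform tuple from $V(F)^\ell$. Two vertices are adjacent unless an edge of $F$ joins an entry of one tuple to an entry of the other.

**Lemma 7.** *The following holds with probability at least $0.99$. If $F$ is positive, then $H$ has a $K$-clique. If $F$ is negative, then every $K$ vertices of $H$ span at most $(1-\zeta)\binom K2$ edges.*

**Proof:** In the positive case, the tuples inside a fixed independent set of size $n$ form a clique. Their number is binomial with mean $2K$, so it is below $K$ with probability at most $e^{-K/4}$.

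In the negative case, fix $K$ vertices, with tuples $Q_1,\dots,Q_K$. Expose their $K\ell$ entries in order. Call an entry *fresh* if it has no $F$-neighbor among the earlier entries. The values of the fresh entries form an independent set $I$. Let $J$ be the set of nonadjacent pairs among the $K$ vertices. Every entry of $Q_i$ then satisfies one of the following:

- it lies in $I$;
- it is an $F$-neighbor of an earlier entry of $Q_i$;
- it is an $F$-neighbor of an entry of some $Q_j$ with $j<i$ and $\{j,i\}\in J$.

Now fix an independent set $I$ and a set $J$ of at most $\zeta\binom K2$ pairs in advance. Let $d_i$ count the $j<i$ with $\{j,i\}\in J$. Given the earlier entries, the three conditions allow each entry of $Q_i$ at most $(1-\sigma)n+\Delta\ell(d_i+1)$ values. By the inequality of arithmetic and geometric means, all entries comply with probability at most

$$\prod_{i=1}^K\left(\frac{(1-\sigma)n+\Delta\ell(d_i+1)}{3n}\right)^{\ell}\le3^{-K\ell}\left(1-\sigma+\frac{\Delta\ell(\zeta K+1)}n\right)^{K\ell}.$$

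Since $\zeta K\ge1$, (6) gives $\Delta\ell(\zeta K+1)/n\le4\Delta\zeta C_0=\sigma/2$. The probability is therefore at most $3^{-K\ell}e^{-\sigma K\ell/2}\le3^{-K\ell}e^{-12n}$.

There are at most $(2e)^K3^{K\ell}$ choices of the vertices, $2^{3n}$ choices of $I$, and $2^{K^2}$ choices of $J$. As $K^2\le n$, their product is at most $3^{K\ell}e^{6n}$. The total failure probability is at most $e^{-6n}$. □

Next, let $p$ satisfy

$$C_1\epsilon\le p\le\beta/4,\qquad pK\ge C_1.\tag{7}$$

Put $\kappa=(1-p)^K$ and $D=\lceil300K\ln N/\kappa\rceil$. Let $X=E(H)$. Let $Y$ be an indexed family of $D$ independent random subsets of $V(H)$, each omitting every vertex independently with probability $p$. Join an edge in $X$ to a set in $Y$ if the set contains both its endpoints. The target sizes on the two sides are $x_0=\binom K2$ and $y_0=\lceil\kappa D/2\rceil$.

**Lemma 8.** *Suppose $H$ satisfies the conclusion of Lemma 7. The following holds with probability at least $0.99$. If $F$ is positive, there is a biclique with at least $x_0$ vertices in $X$ and $y_0$ in $Y$. If $F$ is negative, any $A\subseteq X$ and $B\subseteq Y$ with $|A|\ge(1-2\beta)x_0$ and $|B|\ge(1-2\beta)y_0$ have more than $\epsilon|A||B|$ nonadjacent pairs.*

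**Proof:** A fixed $K$-clique is contained in $\kappa D$ members of $Y$ in expectation. It is contained in at least $y_0$ of them except with probability $e^{-\kappa D/8}$. These sets and the edges of the clique form the required biclique.

For the negative case, put $K'=\lfloor(1+\beta)K\rfloor$. By (7), $K\ge4/\beta$, so $K'\ge(1+3\beta/4)K$. Say that a set *nearly contains* a $K'$-set $S\subseteq V(H)$ if it omits at most $\epsilon K'/\beta$ elements of $S$. Let $q$ be the probability that one of our random sets does so.

Apply the exponential Markov inequality with parameter $\theta=\ln(16/\beta)$. Since $\theta\epsilon/\beta\le\beta p/16$ by (7),

$$q\le e^{\theta\epsilon K'/\beta}(1-p+pe^{-\theta})^{K'}\le e^{-(1-\beta/8)pK'}\le e^{-(1+\beta/2)pK}.$$

On the other hand, $\kappa\ge e^{-(1+p)pK}\ge e^{-(1+\beta/4)pK}$. Hence $q\le\kappa e^{-\beta pK/4}\le\kappa/32$.

By the Chernoff bound, a fixed $S$ is nearly contained in $\kappa D/16$ or more members of $Y$ with probability at most $e^{-\kappa D/96}\le N^{-3K}$. There are at most $N^{2K}$ choices of $S$. So, except with probability $N^{-K}$,

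$$\text{every }K'\text{-set is nearly contained in fewer than }\kappa D/16\text{ members of }Y.\tag{8}$$

Assume (8), and suppose that $A,B$ have the stated sizes and at most $\epsilon|A||B|$ nonadjacent pairs. By Markov's inequality, at least $(1-2\beta)|A|>(1-4\beta)x_0$ edges in $A$ each miss at most an $\epsilon/(2\beta)$ fraction of $B$.

Averaging Lemma 7 over $K$-subsets shows that any $K'$ vertices of $H$ span at most

$$(1-8\beta)\binom{K'}2\le(1-8\beta)(1+\beta)(1+2\beta)x_0\le(1-4\beta)x_0$$

edges. So the edges just found have more than $K'$ endpoints in total. Let $S$ consist of $K'$ of these endpoints.

Each vertex of $S$ is omitted by at most an $\epsilon/(2\beta)$ fraction of $B$. By Markov's inequality again, at least half of the sets in $B$ nearly contain $S$. Now (8) gives $|B|<\kappa D/8\le y_0/4$, a contradiction. □

**Proof of Theorem 5:** Take $C$ sufficiently large and then $\epsilon_0$ sufficiently small. Let $g=\max(a,b)$ and $h=\min(a,b)$, so that $h\ge\ln(1/\epsilon_0)$. The condition $\Lambda\ge Cn$ gives

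$$n/g\le\sqrt{n/C}\qquad\text{and}\qquad\epsilon n/g\le h/C.$$

*Parameters.* Set

$$K_0=\lceil4C_1/\beta\rceil,\qquad K=K_0+\lceil16C_0n/g\rceil,\qquad p=C_1\max\{\epsilon,1/K\}.$$

Then $1/\zeta\le K\le\sqrt n$, and (7) holds. Construct $H,X,Y$ as above, and assume the conclusions of Lemmas 7 and 8.

By (6), $|X|\le N^2\le e^{g/2}$. Also $pK\le C_1(16C_0h/C+K_0+2)$, so

$$|Y|/y_0\le2/\kappa\le2e^{2pK}\le e^{h/2}.$$

If $a\ge b$, let $(U_0,u_0,W_0,w_0)=(X,x_0,Y,y_0)$. Otherwise exchange the two sides. In both cases $|U_0|\le e^{a/2}u_0$ and $|W_0|\le e^{b/2}w_0$, and $K\le u_0,w_0=O(n)$.

*Padding.* Add $z=\lfloor\beta u_0/\epsilon\rfloor$ points adjacent to all of $W_0$. Then add isolated vertices until

$$|U|=\lfloor(z+u_0)/\rho_U\rfloor,\qquad|W|=\lfloor w_0/\rho_W\rfloor.$$

This is possible because

$$\frac{z+u_0}{\rho_U}-z\ge\frac{z+u_0}{2\rho_U}\ge\frac{\beta e^au_0}2\ge|U_0|\qquad\text{and}\qquad\frac{w_0}{\rho_W}=\frac{e^bw_0}2\ge|W_0|.$$

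Since $n\le g^2$, the whole construction takes time $\exp(O(a+b))$.

*Positive case.* The biclique of Lemma 8, together with the $z$ added points, belongs to $\mathcal B$.

*Negative case.* Suppose $Z$ is large. Put $A=\Gamma_\epsilon(Z)\cap U_0$ and $B=Z\cap W_0$. Since $\rho_W|W|>w_0-1$, we have $|Z|\ge w_0$. Isolated points do not belong to $\Gamma_\epsilon(Z)$, and $\rho_U|U|>z+u_0-1$. Therefore

$$|A|\ge(1-\epsilon)(z+u_0)-1-z\ge(1-\beta-\epsilon)u_0-1\ge(1-2\beta)u_0.$$

Each point of $A$ has at least $(1-\epsilon)|Z|$ neighbors in $Z$, and all of them lie in $B$. Hence $|B|\ge(1-2\beta)w_0$, and there are at most $\epsilon|A||B|$ nonadjacent pairs between $A$ and $B$. This contradicts Lemma 8, whichever way the sides were assigned. □

### 6.2. Clusters of constant density

The next bound applies even without side constraints. It adapts the classical reduction from cliques to bicliques through vertex–edge non-incidence.

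**Theorem 6.** *Assume randomized Almost-ETH, and fix $\rho_U=\rho_W=1/3$ and $0<\eta<1$. Neither Problem A nor Problem B can be solved in time $\exp(O((1/\epsilon)^{1-\eta}))\,\mathrm{poly}(|U|+|W|)$.*

**Proof:** Add $3n$ isolated vertices to $F$, obtaining $F'$, and let $W=V(F')$. Let $U$ consist of the ordered pairs $(x,y)\in W^2$ that are not edges of $F'$, including those with $x=y$. Join $(x,y)$ to every $w\notin\{x,y\}$.

Take $\epsilon=\sigma/(100n)$. Then $\epsilon|W|<1$, so every $\epsilon$-biclique is a biclique. If $S=W\setminus Z$ has $s$ vertices and spans $e(S)$ edges of $F'$, then

$$|P(Z)|=(s^2-2e(S))(6n-s),\qquad s^2(6n-s)=32n^3-(4n-s)^2(2n+s).$$

If $F$ is positive, an independent set $S$ of size $4n$ gives a member of $\mathcal B$ with $32n^3$ edges.

Suppose $F$ is negative. If $s\le(4-\sigma/2)n$, then $|P(Z)|\le(32-\sigma^2/2)n^3$. Otherwise $e(S)\ge s-(4-\sigma)n>\sigma n/2$, because deleting one endpoint of each edge leaves an independent set. Since $s\le6n$, this gives $|P(Z)|\le(1-\sigma/(36n))\,32n^3$. In both cases $|P(Z)|<(1-2\epsilon)\,32n^3$.

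A solution to either problem therefore distinguishes positive from negative instances, and $1/\epsilon=O(n)$. □

## 7. Conclusions and future work

Conjunctive clusters can be found with exponent $O(ab/\epsilon)$: singly, in diverse collections, and under noise up to any fixed fraction below one of the allowed error. These algorithms are unconditional. Under randomized Almost-ETH, the exponent is nearly optimal for small fixed $\epsilon$, for sufficiently unequal $a$ and $b$, and for densities $1/3$.

Two gaps remain. When $a$ and $b$ are comparable and grow polynomially with $1/\epsilon$, our lower bounds do not reach $ab/\epsilon$. Also, Theorem 5 relies on the side constraints, so we do not determine the dependence of Problem B on $\rho_U$ and $\rho_W$.
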